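# Stochastic Gradient Descent Is Optimal in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent finds an $\epsilon$-stationary point of a smooth non-convex function with $O(\epsilon^{-2})$ queries, stochastic gradient descent with $O(\epsilon^{-4})$, and variance-reduced methods with $O(\epsilon^{-3})$. The known matching lower bounds use a dimension that grows polynomially with $1/\epsilon$, and a growing dimension has been considered unavoidable. We show that it is not needed. On $\mathbb R^9$, every randomized algorithm needs $\Omega(\epsilon^{-2})$ queries, even with access to derivatives of all orders. On $\mathbb R^{17}$, it needs $\Omega(\epsilon^{-4})$ gradients with additive Gaussian noise. On $\mathbb R^{24}$, it needs $\Omega(\epsilon^{-3})$ evaluations even if every sample is smooth, the noise is bounded, and past samples can be queried again. All three bounds are tight up to constants. The hard instance is a recursive maze in which one query is informative about only a bounded part of the path to the solution. Finally, we show that some condition on the dimension is necessary: in dimension at most three, the exponents $2$ and $4$ can both be improved.

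## 1 Introduction

Training a non-convex model usually amounts to running a local method until the gradient is small. When the dimension is unrestricted, the cost of this task is well understood. For an $L$-smooth objective with initial suboptimality $\Delta$, gradient descent reaches $\|\nabla F(x)\|\le\epsilon$ in $O(\Delta L\epsilon^{-2})$ steps. With gradient noise of variance $\sigma^2\ge\epsilon^2$, stochastic gradient descent (SGD) takes $O(\Delta L\sigma^2\epsilon^{-4})$ steps [13]. Carmon et al. [6] and Arjevani et al. [3] proved that neither rate can be improved.

Their hard instances spend a new coordinate on each step of progress. The resulting bounds therefore do not describe a model of fixed size as $\epsilon\to0$. This distinction is decisive in convex optimization, where cutting-plane methods converge exponentially fast in fixed dimension. Some gain has been expected in the non-convex case as well. Carmon et al. argue that tight lower bounds require high-dimensional constructions, and Arjevani et al. consider it likely that the same holds with noise (Section 1.2 of each paper).

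In this work, we prove that fixing the dimension gives no gain in rate, once the dimension exceeds an explicit constant.

### 1.1 Related work

The rate $\epsilon^{-(p+1)/p}$ for functions with Lipschitz $p$-th derivative is attained by regularized Taylor methods [4, 18] and is optimal in high dimension [6]. If the sampled gradients are Lipschitz in mean square and a sample can be queried twice, variance reduction attains $\epsilon^{-3}$ [11, 21]. Against general randomized algorithms, the matching stochastic lower bounds of [3] use dimension $\tilde O(\epsilon^{-6})$ for SGD and $\tilde O(\epsilon^{-4})$ for variance reduction. As noted in [16], the second bound covers neither individually smooth samples nor their adaptive reuse.

In fixed dimension, the exponent $2$ can be improved on the unit cube, as shown by Vavasis [19] and by Bubeck and Mikulincer [5]. These results do not transfer to $\mathbb R^d$, where the nearest stationary point may lie at distance of order $\Delta/\epsilon$. Chewi, Bubeck and Salim [8] treat the real line. There, gradient descent is optimal among deterministic methods that see only derivatives, but either randomization or function values allows a faster rate. Hollender and Zampetakis [15] obtain the deterministic complexity $\Theta(1/\epsilon)$ for bounded objectives on the plane.

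To our knowledge, no lower bound with exponent larger than $1$ was known in any fixed dimension for algorithms that see values and gradients. Lower bounds for particular methods, such as [7, 10], leave open the existence of better methods.

Hiding a descending path is a classical way to prove query lower bounds [1, 2, 14, 19], and our construction belongs to this family. Its new feature is a recursion that separates the depth of the path from the number of times the path must be found again.

In the analysis, we weight the queries by their relevance to a reference time and then average over reference times. Mauduit, Berthier and Simonetto [17] use such an information sum to bound the number of side queries needed in time-varying bandits. We also compare the true run with one in which unexplored parts of the instance are suppressed. This is a standard device; see [20] for a recent use.

### 1.2 Contributions

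Our contributions are the following.

1. **Exact oracles.** The lower bounds of [6] hold in dimension $9$, for every order of smoothness and for randomized algorithms.
2. **Stochastic oracles.** SGD is optimal in dimension $17$ under additive Gaussian noise. Variance reduction is optimal in dimension $24$, even with smooth samples, bounded noise and unrestricted reuse.
3. **Very low dimension.** In dimension at most $3$, both gradient descent and SGD are polynomially suboptimal.

Table 1 summarizes the lower bounds. None of them loses a logarithmic factor.

| Feedback | Optimal number of queries | Dimension in earlier lower bound | Dimension here |
|---|---|---|---|
| Exact derivatives | $\Delta L^{1/p}\epsilon^{-(p+1)/p}$ | $\mathrm{poly}(1/\epsilon)$ [6] | **9** |
| Noisy gradients | $\Delta L\sigma^2\epsilon^{-4}$ | $\tilde O(\epsilon^{-6})$ [3] | **17** |
| Reusable smooth samples | $\Delta L\sigma\epsilon^{-3}$ | $\tilde O(\epsilon^{-4})$, mean-square smooth model [3] | **24** |
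| Noisy values | $\Delta L^3\varsigma^2\epsilon^{-6}$ | none known to us | **24** |

*Table 1: Query complexity for small $\epsilon$, up to constants. The last three rows have $p=1$.*

## 2 Problem setting

### 2.1 Regularity assumptions and oracles

**Assumption 1 (Regularity).** For an integer $p\ge1$, the function $F:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz $p$-th derivative, and $F(0)-\inf F\le\Delta$.

An algorithm makes adaptive, possibly randomized queries and returns an arbitrary point $\hat x$. We consider four kinds of feedback.

* **Exact derivatives.** A query $x$ returns the jet $JF(x)=(F(x),\nabla F(x),\nabla^2F(x),\dots)$. The instances used for this oracle are $C^\infty$.
* **Noisy gradients.** A query returns $\nabla F(x)$ plus independent $\mathcal N(0,\sigma^2I/d)$ noise.
* **Noisy values.** A query returns $F(x)$ plus independent $\mathcal N(0,\varsigma^2)$ noise.
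* **Reusable smooth samples.** Here $p=1$ and $F=\mathbb Ef(\cdot;z)$. Every $f(\cdot;z)$ has an $L$-Lipschitz gradient, and $\|\nabla f(x;z)-\nabla F(x)\|\le\sigma$ for all $x,z$. Samples $z_1,z_2,\dots$ are drawn independently. A query is any pair $(x,i)$, and it returns $f(x;z_i)$ and $\nabla f(x;z_i)$.

We say that *$n$ queries are insufficient* if there is a distribution over instances under which every algorithm making at most $n$ queries satisfies
$$\mathbb P\big(\|\nabla F(\hat x)\|\ge2\epsilon\big)\ge3/4 .$$
This excludes both success with probability $1/2$ and the guarantee $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$.

### 2.2 Lower bounds in fixed dimension

Write $T_p=\Delta L^{1/p}\epsilon^{-(p+1)/p}$.

**Theorem 2.** *For every $p\ge1$ there are $c,C>0$ such that the following hold under Assumption 1 whenever $T_p\ge C$.*

*(a) With exact derivatives and $d=9$, $cT_p$ queries are insufficient.*

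*(b) With noisy gradients and $d=17$, $cT_p(1+\sigma^2/\epsilon^2)$ queries are insufficient.*

*(c) With noisy values, $p=1$ and $d=24$, $c\Delta L^3\varsigma^2/\epsilon^6$ queries are insufficient.*

**Theorem 3.** *There are absolute constants $c,C>0$ such that, if $\sigma\ge C\epsilon$ and $\Delta L\ge C\sigma\epsilon$, then $c\Delta L\sigma/\epsilon^3$ queries to reusable smooth samples are insufficient in dimension $24$.*

Both theorems extend to every larger dimension, with the same constants, by adding coordinates that carry neither signal nor noise.

The results cited in the introduction match Theorem 2(a), Theorem 2(b) for $p=1$, and Theorem 3. Theorem 2(c) is matched for $\varsigma\ge\epsilon^2/L$ by gradient descent with finite differences of width of order $\epsilon/L$, each averaged over $O(\varsigma^2L^2/\epsilon^4)$ evaluations.

## 3 The recursive maze

Write $x=(s,y)\in\mathbb R\times\mathbb R^m$, with $m=d-1\ge2$, and call $s$ the time. We build a function with bounded Hessian that decreases at unit rate along a valley, from time $0$ to time $T$.

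A valley of depth $T$ must have width of order at least $\sqrt T$. Used on its own, it can make only about $\sqrt T$ independent turns. We therefore store the accumulated depth in the walls of wide chambers. Each chamber contains a much shallower copy of the whole construction, and the exit of this copy is the only way into the next chamber.

Below, $c,C,C_j$ are positive constants that may change from line to line and never depend on $T$. The closed ball in $\mathbb R^m$ is denoted by $B(a,\rho)$.

### 3.1 Walls

Let $g=0$ on $(-\infty,1]$, let $g=1$ on $[2,\infty)$, and put
$$g(z)=\Big(1+\exp\Big(\frac1{z-1}-\frac1{2-z}\Big)\Big)^{-1},\qquad 1<z<2 .$$
This function is $C^\infty$. On $(1,2)$ it satisfies
$$g'=g(1-g)\big((z-1)^{-2}+(2-z)^{-2}\big)\ge8g(1-g).$$
Set $\chi(z)=g(3z)$, which equals $0$ for $z\le1/3$ and $1$ for $z\ge2/3$. Set also
$$w_{\gamma,\rho}(y)=g(\|y-\gamma\|/\rho).$$

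A *wall* is a function $W(s)\,w_{\gamma(s),\rho(s)}(y)$ whose weight $W\ge0$, center $\gamma$ and radius $\rho\ge1$ satisfy
$$|W^{(j)}|\le C_j\rho^{2-j}\quad(j\ge0),\qquad \|\gamma^{(j)}\|+|\rho^{(j)}|\le C_j\rho^{1-j}\quad(j\ge1).\tag{1}$$

**Lemma 4.** *Every derivative of order $j\ge2$ of a wall $Ww$ is bounded by a constant depending only on $j$, $m$ and the constants in (1). Moreover, for a constant $v\ge1$,*
$$|\partial_sw|\le v\|\nabla_yw\|,\qquad \|\nabla_yw\|\ge\frac{8w(1-w)}{\rho},\qquad \|\nabla(Ww)\|\le|W'|+\frac{CW}\rho .$$

*Proof.* Fix $s_0$ and let $\rho_0=\rho(s_0)$. In the coordinates $x/\rho_0$, the functions $W/\rho_0^2$, $(\gamma-\gamma(s_0))/\rho_0$ and $\rho/\rho_0$ have bounded derivatives of every order at $s_0$. The function $g(\|\cdot\|)$ is smooth and is constant outside $B(0,2)$. The chain rule therefore bounds the $j$-th derivative of the wall, in the original coordinates, by $C_j\rho_0^{2-j}$.

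The other claims follow from $\|\nabla_yw\|=g'/\rho$ and $|\partial_sw|\le(\|\gamma'\|+2|\rho'|)g'/\rho$. ∎

### 3.2 Construction

For every real $T\ge16$, we define a random function $V_T$ on $[0,T]\times\mathbb R^m$, the *maze of length $T$*, together with its *exit* $e\in\mathbb R^m$. Put
$$r=T^{1/2},\qquad D=T^{4/5},$$
and let $T_*$ be a sufficiently large absolute constant.

**Base mazes.** If $T<T_*$, draw $e$ uniformly from $B(0,D)$ and set
$$V_T(s,y)=(T+2s)\,w_{\chi(s/T)e,\,r}(y).$$

**Recursive step.** If $T\ge T_*$, put
$$M=\lceil T^{1/6}\rceil,\qquad R=2T^{2/3},\qquad t=T/M-4D .$$
For $T_*$ large enough,
$$16\le\tfrac12T^{5/6}\le t\le T^{5/6},\qquad 4r\le R,\qquad 2R\le D,\qquad 4D\le t\le T/2.\tag{2}$$
In particular, $R/4\le t^{4/5}\le R/2$.

Draw independent mazes $V^1,\dots,V^M$ of length $t$, with exits $e_1,\dots,e_M$. Independently, draw $a_1,\dots,a_M$ uniformly from $B(0,D)$. Set $a_0=0$ and $e=a_M$.

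Divide $[0,T]$ into $M$ blocks of length $t+4D$. In block $i$, write
$$\tau=s-(i-1)T/M-D,\qquad A=t+2\tau,\qquad P=T+2s-A,$$
$$a=a_{i-1},\qquad b=a+e_i .$$
The weight $P$ is constant within the block. By (2),
$$t/2\le A\le5t,\qquad 0\le P\le3T,\qquad B(b,2r)\subseteq B(a,R).\tag{3}$$

Each block has five phases. In a phase of length $D$, the symbol $\theta$ denotes $\chi$ evaluated at the elapsed fraction of that phase.

| Phase | Range of $\tau$ | $V_T(s,y)$ |
|---|---|---|
| 1. Open the chamber | $[-D,0]$ | $A\,w_{a,\,(1-\theta)r+\theta\sqrt t}+P\,w_{a,\,(1-\theta)r+\theta R}$ |
| 2. Run the inner maze | $[0,t]$ | $V^i(\tau,y-a)+P\,w_{a,R}$ |
| 3. Widen its exit | $[t,t+D]$ | $A\,w_{b,\,(1-\theta)\sqrt t+\theta r}+P\,w_{a,R}$ |
| 4. Close the chamber | $[t+D,t+2D]$ | $(A+\theta P)\,w_{b,r}+(1-\theta)P\,w_{a,R}$ |
| 5. Move to the next chamber | $[t+2D,t+3D]$ | $(A+P)\,w_{(1-\theta)b+\theta a_i,\,r}$ |

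**Proposition 5 (Geometry of the maze).** *There is a constant $c_0\in(0,1/4]$ such that every realization $V=V_T$ is $C^\infty$ and has the following properties.*

1. *It equals $(T+2s)w_{0,r}$ near $s=0$ and $(T+2s)w_{e,r}$ near $s=T$.*
2. *It satisfies $0\le V\le T+2s$, and $V=T+2s$ when $\|y\|\ge2D$.*
3. *It satisfies $\|\nabla V\|\le C\sqrt T$, and $\|\nabla^jV\|\le C_j$ for all $j\ge2$.*
4. *At every point, $|\partial_sV-1|\ge1/4$ or $\|\nabla_yV\|\ge c_0$.*

*Proof.* We use induction on the depth of the recursion.

*Smoothness and item 1.* The function $\theta$ is constant near both ends of a phase. Together with item 1 for $V^i$, this shows that consecutive formulas agree near each junction, including junctions between blocks. It also gives item 1 for $V$. For a base maze, both claims are immediate.

*Item 2.* The inequalities hold because $A+P=T+2s$ and $0\le V^i\le A$. By induction, $V^i(\tau,y-a)=A$ whenever $\|y-a\|\ge R$, since $R\ge2t^{4/5}$. Using (3), we obtain
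$$V=T+2s\quad\text{outside }B(a,2R)\text{ in phases 1–4.}\tag{4}$$
In phase 5, the center has norm at most $D+R/2$, and $V=T+2s$ at distance $2r$ or more from it. Item 2 now follows from (2). For a base maze, it follows from $2r\le D$.

The same observation gives a decomposition of phase 2:
$$V=V^i(\tau,y-a)\ \text{ if }\|y-a\|\le R,\qquad V=A+Pw_{a,R}\ \text{ if }\|y-a\|\ge R.\tag{5}$$
By continuity, these identities also hold for all derivatives.

*Item 3.* We first check that every explicit term in the table satisfies (1).

* All radii lie in $[1,D]$. Centers and radii change by $O(D)$ in a phase of length $D$, so their $j$-th derivatives are $O(D^{1-j})$.
* The weight $A$ is affine with slope $2$, is at most $5t$, and is used with radius at least $\sqrt t$.
* The other weights are at most $3T$ and are used with radius at least $\sqrt T$. The $j$-th derivative of $\theta P$ is $O(TD^{-j})$.

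A base maze satisfies (1) as well, since its center has $j$-th derivative $O(T^{1-j})$. In all cases $|W'|+W/\rho\le C\sqrt T$. Lemma 4 thus proves item 3 except in the first region of (5). In that region the derivatives are exactly those of $V^i$. Hence the constants do not grow with the depth of the recursion.

*Item 4.* Set $c_0=1/(4v)$. Consider first phases 1, 3 and 5, or a base maze. There is one wall $Ww$ with $W'=2$, and it satisfies $W\ge\rho$ by (2) and (3). There is at most one other wall, and its weight is constant. The $y$-gradients of the two walls either point in the same direction or are never both nonzero. Lemma 4 therefore gives
$$|\partial_sV-2w|\le v\|\nabla_yV\|.$$
If item 4 failed, we would have $1/4<w<3/4$. This would imply $\|\nabla_yV\|\ge8w(1-w)W/\rho>1$, a contradiction.

In phase 2, item 4 holds in the first region of (5) by induction. In the second region, $\partial_sV=2$.

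In phase 4, if $\|y-b\|\ge2r$, then
$$\partial_sV=2+\theta'P(1-w_{a,R})\ge2.$$
Otherwise $w_{a,R}$ vanishes near $y$, and $\partial_sV=(2+\theta'P)w$ with $w=w_{b,r}$. Here $0\le\theta'P\le CT^{1/5}$. If $|\partial_sV-1|<1/4$, it follows that $cT^{-1/5}\le w\le5/8$. Then
$$\|\nabla_yV\|\ge\frac{3Aw}{r}\ge cT^{5/6-1/5-1/2}\ge1$$
for $T_*$ large enough. ∎

### 3.3 The hard objective

Let $T\ge T_*$. We extend $V_T-s$ to the whole space. Put
$$\beta(y)=\|y\|\,w_{0,2D}(y),\qquad \rho_-(s)=r+(4D-r)\chi(-s/D),$$
$$W_-(s)=T+2s\,\chi(2+s/D),\qquad W_+(s)=3T+2(s-T)\big(1-\chi((s-T)/r)\big),$$
and define
$$F_T(s,y)=\beta(y)+\begin{cases}W_-(s)\,w_{0,\rho_-(s)}(y)-s,&s\le0,\\ V_T(s,y)-s,&0\le s\le T,\\ T+s-W_+(s)\big(1-w_{e,r}(y)\big),&s\ge T.\end{cases}$$

**Proposition 6.** *The function $F_T$ is $C^\infty$, with $F_T(0)=0$, $F_T\ge-2T$, and $\|\nabla^jF_T\|\le C_j$ for all $j\ge2$. Moreover,*
$$\|\nabla F_T(s,y)\|<c_0\quad\Longrightarrow\quad y\in B(e,2r).$$

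*Proof.* The formulas agree near $s=0$ and $s=T$ by Proposition 5(1). Both new walls satisfy (1), and the derivatives of $\beta$ of order at least two are bounded. For $s\le T$ we have $F_T\ge-s$. For $s\ge T$ we have $F_T\ge2T-(3T+2r)\ge-2T$.

It remains to bound the gradient from below.

* Let $s\le-D$. If $\|y\|\le4D$, then $\partial_sF_T=-1$. Otherwise the radial derivative in $y$ is at least $1$.
* Let $-D\le s\le0$. Then $W_-'=2$ and $W_-\ge T-2D\ge\rho_-$, so the first argument for Proposition 5(4) applies. Adding $\beta$ can only increase the radial derivative.
* Let $0\le s\le T$. If $\|y\|\le2D$, apply Proposition 5(4). Otherwise $\partial_sF_T=1$.
* Let $s\ge T$ and $y\notin B(e,2r)$. Then $\partial_sF_T=1$. ∎

## 4 Lower bounds on the number of queries

In fixed dimension, an algorithm can guess its way through small parts of the maze with constant probability. We therefore do not try to show that it discovers the path in order. We bound instead the total information that one query carries about all parts of the path.

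### 4.1 Predicting the maze from its past

Call each base maze in the recursive definition of $V_T$ a *cell*, and let $N$ be the number of cells. At a level of length $T'\ge T_*$, the inner mazes occupy a fraction at least $1-8(T')^{-1/30}$ of the time. The length at least halves from one level to the next. For $T_*$ large enough, the cells therefore occupy total time at least $T/2$, and
$$\frac{T}{2T_*}\le N\le T.\tag{6}$$

The maze is determined by finitely many independent random points. Order them block by block, listing in block $i$ first the points of $V^i$ and then $a_i$. The *past* $\omega_u$ of a cell $u$ consists of the points that precede the exit of $u$. The exit of any maze is uniform on its ball and is independent of the past of each of its own cells.

For two jets $J,J'$, define three discrepancies:

* $\delta_0(J,J')=\mathbf 1\{J\ne J'\}$;
* $\delta_1(J,J')$ is the squared distance between their gradients;
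* $\delta_2(J,J')$ is the squared difference between their values.

**Lemma 7 (Summable prediction errors).** *Let $q\in\{0,1,2\}$ and $2m>15(1+q)$. For every cell $u$, there are a jet-valued prediction $\hat J_u(x)$, determined by $\omega_u$ and $x$, and a deterministic function $\kappa_u\ge0$, such that for all $x=(s,y)$,*
$$\mathbb E\big[\delta_q(JF_T(x),\hat J_u(x))\,\big|\,\omega_u\big]\le\kappa_u(s),\qquad \sum_u\kappa_u(s)\le C .$$

*Proof.* We first construct predictions for $V_T$ recursively. Write $\Sigma(T)=\sup_s\sum_u\kappa_u(s)$. For a base maze, predict the jet of $T+2s$ and take $\kappa_u$ constant. Then $\Sigma(T)\le C$, since $T<T_*$.

Now let $T\ge T_*$ and let $u$ lie in block $i$. Assign each junction time to one of its adjacent phases. We distinguish five cases for $s$.

1. *Before phase 2 of block $i$.* The jet is determined by $\omega_u$, and we take $\kappa_u(s)=0$.

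2. *Phase 2 of block $i$.* The center $a$ is known. Use the prediction for $V^i$, translated by $a$, and add the known wall $Pw_{a,R}$. The error bound is inherited from $V^i$.

3. *Phases 3 and 4 of block $i$.* Predict the jet of the formula obtained by replacing $w_{b,\cdot}$ with $1$. This is correct unless $\|y-b\|\le2r$. Given $\omega_u$, the point $b$ is uniform on a ball of radius at least $R/4$. The error probability is at most $(8r/R)^m$.

4. *Phase 5 of a block $j\ge i$.* Predict the jet of $T+2s$. This is correct unless $y$ is within $2r$ of $(1-\theta)(a_{j-1}+e_j)+\theta a_j$. Given $\omega_u$ and $a_{j-1}$, the vectors $(1-\theta)e_j$ and $\theta a_j$ are independent. One of them is uniform on a ball of radius at least $R/8$. The error probability is at most $(16r/R)^m$.

5. *Phases 1–4 of a block $j>i$.* Predict the jet of $T+2s$. By (4), this is correct unless $\|y-a_{j-1}\|\le2R$. Since $a_{j-1}$ is independent of $\omega_u$, the error probability is at most $(2R/D)^m$.

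We have $r/R=\frac12T^{-1/6}$ and $R/D=2T^{-2/15}$. In cases 3–5, the error probability is thus at most $CT^{-2m/15}$. When an error occurs, the values differ by $O(T)$ and the gradients by $O(\sqrt T)$, by Lemma 4 and Proposition 5. Hence $\delta_q\le CT^q$, and we may take $\kappa_u(s)=CT^{q-2m/15}$.

For a given $s$, case 2 applies to the cells of at most one block. Since there are at most $T$ cells in total,
$$\Sigma(T)\le\Sigma(t)+CT^{1+q-2m/15}.$$
The exponent is negative and the lengths at least halve, so $\Sigma(T)$ is bounded.

Finally, we pass to $F_T$. Adding a known function changes none of the discrepancies, and $F_T$ is deterministic for $s<0$. For $s>T$, predict the jet of $T+s+\beta$. The error probability is at most $(2r/D)^m$, and again $\delta_q\le CT^q$. Summing over the cells gives a bounded total. ∎

### 4.2 The information bound

Write $H^2(\mu,\mu')=1-\int\sqrt{d\mu\,d\mu'}$ for the squared Hellinger distance. Consider an oracle that answers a query $x$ with an independent draw from a law $K(JF_T(x))$. We say that it has *type $(q,\nu)$* if
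$$H^2\big(K(J),K(J')\big)\le\delta_q(J,J')/\nu^2\qquad\text{for all }J,J'.$$

The exact oracle has type $(0,1)$. Gaussian gradient noise with covariance $\nu^2I$ gives type $(1,\nu)$. Gaussian value noise with variance $\nu^2$ gives type $(2,\nu)$.

**Proposition 8.** *Let $T\ge T_*$ and $2m>15(1+q)$. Any algorithm making $n\le cT\nu^2$ queries to an oracle of type $(q,\nu)$ satisfies*
$$\mathbb P\big(\|\nabla F_T(\hat x)\|<c_0\big)\le1/4 .$$

*Proof.* Call the displayed event a success. By conditioning on its internal randomness, we may assume that the algorithm is deterministic. Let $x_k=(s_k,y_k)$ be its queries. For each cell, define the information sum
$$S_u=\nu^{-2}\sum_{k}\kappa_u(s_k).$$
Lemma 7 gives, on every run,
$$\sum_uS_u\le Cn/\nu^2.\tag{7}$$

Fix $u$ and a small absolute constant $\eta>0$. Modify the algorithm so that it stops and fails instead of making a query that would bring its partial sum above $\eta$. Let $\mathbb P_u$ be the joint law of the instance and the transcript of this modified algorithm. Let $\mathbb Q_u$ be the corresponding law when the answers are drawn from $K(\hat J_u(x_k))$.

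*The run with predicted answers.* Under $\mathbb Q_u$, the transcript is independent of the instance given $\omega_u$. In particular, the exit $e$ remains uniform on $B(0,D)$ given the output. By Proposition 6 and (2),
$$\mathbb Q_u(\text{success})\le(2r/D)^m\le1/16 .$$
Let $h_k$ be the squared Hellinger distance between the true and predicted answer laws at $x_k$, with $h_k=0$ after stopping. The same conditional independence, Lemma 7 and the stopping rule give
$$\mathbb E_{\mathbb Q_u}\sum_kh_k\le\eta .$$

*Change of measure.* We use a standard likelihood-ratio estimate. Take the absolutely continuous part of the true answer law with respect to the predicted one. Write its density at the $k$-th answer as $(1+\zeta_k)^2$, with $\zeta_k\ge-1$. Set $\zeta_k=0$ after stopping.

Under $\mathbb Q_u$, conditionally on the instance and the earlier answers, $\zeta_k$ has mean $-h_k$ and second moment at most $2h_k$. The variables $\zeta_k+h_k$ are martingale differences, so
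$$\mathbb E_{\mathbb Q_u}\sum_k\zeta_k^2\le2\eta,\qquad \mathbb E_{\mathbb Q_u}\Big|\sum_k\zeta_k\Big|\le\eta+\sqrt{2\eta}.$$
For small $\eta$, Markov's inequality shows that $\sum\zeta_k^2\le0.01$ and $|\sum\zeta_k|\le0.01$ with $\mathbb Q_u$-probability at least $0.98$. On this event $\log(1+\zeta_k)\ge\zeta_k-\zeta_k^2$ for all $k$, and thus
$$\prod_k(1+\zeta_k)^2\ge e^{-0.04}\ge0.96 .$$
It follows that $\mathbb P_u(\text{failure})\ge0.96\,(15/16-0.02)\ge7/8$.

*Averaging over cells.* With the true oracle, the original and modified algorithms agree unless $S_u>\eta$. For every $u$, the original algorithm therefore succeeds with probability at most $1/8+\mathbb P(S_u>\eta)$. Averaging over $u$ and using (7), we get
$$\mathbb P(\text{success})\le\frac18+\frac{Cn}{\eta N\nu^2}.$$
By (6), this is at most $1/4$ when $n\le cT\nu^2$. ∎

The condition $2m>15(1+q)$ holds for $(q,m)=(0,8)$, $(1,16)$ and $(2,23)$. These pairs give the dimensions $9$, $17$ and $24$.

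### 4.3 Proof of Theorem 2

Define
$$F(x)=\frac{2\epsilon\lambda}{c_0}F_T(x/\lambda),\qquad \lambda=\Big(\frac{2C_{p+1}\epsilon}{c_0L}\Big)^{1/p},\qquad T=\frac{c_0\Delta}{4\epsilon\lambda},$$
where $C_{p+1}$ is the constant of Proposition 6. Then $F$ satisfies Assumption 1. The length $T$ is a constant multiple of $T_p$, so $T\ge T_*$ when $T_p\ge C$. Moreover, $\|\nabla F(x)\|<2\epsilon$ if and only if $\|\nabla F_T(x/\lambda)\|<c_0$.

It remains to apply Proposition 8 to the rescaled oracles.

(a) The exact oracle has type $(0,1)$, which gives the bound $cT$.

(b) The gradient oracle has type $(1,\nu)$ with $\nu=c_0\sigma/(2\epsilon\sqrt d)$, which gives $cT\sigma^2/\epsilon^2$. It can be simulated from the exact oracle, so the bound $cT$ holds as well.

(c) The value oracle has type $(2,\nu)$ with $\nu=c_0\varsigma/(2\epsilon\lambda)$. For $p=1$, the quantity $T\nu^2$ is a constant multiple of $\Delta L^3\varsigma^2/\epsilon^6$. ∎

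**Remark 9.** In part (b), each answer is the gradient of a function $F(x)+\langle z,x\rangle$ that is as smooth as $F$. With gradient feedback alone, smoothness of the samples therefore does not improve on SGD if each sample is queried only once. For $p=2$, part (b) gives the exponent $7/2$ attained in [9, 12]. The additional Lipschitz-gradient assumption of those papers holds for our instances when $\epsilon$ is small, since $\|\nabla^2F\|=O(\epsilon/\lambda)$.

### 4.4 Proof of Theorem 3

Repeated queries to one sample would cancel linear noise. To prevent this, we express the objective and the noise in the same local basis.

Let $d=24$, and let $\phi$ be the tensor product of centered cubic B-splines. It is $C^2$, vanishes outside $(-2,2)^d$, and satisfies
$$\sum_{j\in\mathbb Z^d}\phi(x-j)=1,\qquad \sum_{j\in\mathbb Z^d}j\,\phi(x-j)=x .$$
For $h>0$, set
$$\tilde F(x)=\sum_jF_T(hj)\,\phi(x/h-j).$$
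This operation reproduces affine functions. Subtracting the first-order Taylor polynomial of $F_T$ at a given point and using Proposition 6, we obtain
$$|\tilde F-F_T|\le Ch^2,\qquad \|\nabla\tilde F-\nabla F_T\|\le Ch,\qquad \|\nabla^2\tilde F\|\le C .$$
Fix a constant $h$ for which the first error is at most $1$ and the second is at most $c_0/2$. Then $\tilde F(0)-\inf\tilde F\le3T$.

A sample is a family $z=(z(j))_{j\in\mathbb Z^d}$ of independent variables with density $\frac12\cos^2(\pi\xi/4)$ at $\xi\in[-2,2]$. For $\nu\ge1$, define
$$\tilde f(x;z)=\sum_j\big(F_T(hj)+\nu z(j)\big)\,\phi(x/h-j).$$
Then $\mathbb E\tilde f=\tilde F$. For all $x$ and $z$,
$$\|\nabla\tilde f(x;z)-\nabla\tilde F(x)\|\le C\nu,\qquad \|\nabla^2\tilde f(x;z)\|\le C\nu .\tag{8}$$

The square root of the noise density has a weak derivative of squared $L^2$ norm $\pi^2/16$. Shifting the density by $\alpha$ therefore gives squared Hellinger distance at most $\pi^2\alpha^2/32$. Consequently, the oracle that returns $F_T(x)$ plus $\nu$ times a fresh draw from this density has type $(2,\nu)$.

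The answer to a query $(x,i)$ depends on at most $4^d$ of the coefficients $F_T(hj)+\nu z_i(j)$. We can obtain each coefficient from this value oracle when it is first needed, and store it for later queries. Thus any $n$ queries to reusable samples can be simulated exactly with at most $4^dn$ value queries. By Proposition 8, if $n\le cT\nu^2$, then $\|\nabla\tilde F(\hat x)\|\ge c_0/2$ with probability at least $3/4$.

Finally, set
$$f(x;z)=\frac{4\epsilon\lambda}{c_0}\tilde f(x/\lambda;z),\qquad \nu=\frac{c_0\sigma}{4C\epsilon},\qquad \lambda=\frac\sigma L,\qquad T=\frac{c_0\Delta}{12\epsilon\lambda},$$
with $C$ as in (8). The hypotheses of the theorem ensure that $\nu\ge1$ and $T\ge T_*$. The gradient noise is at most $\sigma$, every sample is $L$-smooth, and the initial suboptimality is at most $\Delta$. The gradient threshold $c_0/2$ becomes $2\epsilon$, and $T\nu^2$ is a constant multiple of $\Delta L\sigma/\epsilon^3$. ∎

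## 5 Faster rates in dimension at most three

We now show that Theorem 2(a) and (b) cannot hold in every dimension. The algorithm combines the random sampling of Aldous [2] with a grid search followed by descent, as in [19]. We have not optimized its exponents.

**Proposition 10.** *Let $d\le3$ and $p=1$, and fix $\Delta,L,\sigma>0$. An $\epsilon$-stationary point can be found with probability at least $3/4$ using $O(\epsilon^{-12/7})$ exact value and gradient queries. It can also be found with this probability using $\tilde O(\epsilon^{-58/15})$ noisy gradients.*

*Proof.* Rescale so that $L=1$, the target gradient norm is $4$, and the initial suboptimality is at most $T=\Theta(\epsilon^{-2})$. The noise variance becomes $O(T)$. The function
$$G(x)=F(x)-F(0)+\sqrt{1+\|x\|^2}-1$$
is $2$-smooth, satisfies $\|\nabla G-\nabla F\|\le1$, and is at least $\|x\|-T-1$.

Fix $t\in[1,T]$ and tile $\mathbb R^d$ by closed cubes of side $\sqrt t$, with a vertex at the origin. Let $\Lambda$ be the set of vertices of norm at most $20T$. Suppose for now that we can read values $\hat G$ on $\Lambda$ with $|\hat G-G|\le t$, and gradients of $G$ with error at most $1$.

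Every point of a cube is a convex combination of its vertices. By smoothness, any cube containing $x$ and having its vertices in $\Lambda$ has a vertex $v$ with
$$\hat G(v)\le G(x)+4t.\tag{9}$$

*Descent* is the following procedure. Stop if the estimated gradient has norm at most $2$, in which case $\|\nabla F\|\le4$ and we are done. Otherwise move a distance $1/4$ in the opposite direction. Along such a step, $G$ decreases monotonically, by at least $1/8$ in total.

The algorithm has four steps.

1. Evaluate $\hat G$ at the origin and at $\lceil3\sqrt{|\Lambda|}\rceil$ uniformly random vertices, and let $v_0$ be the best. With probability at least $1-e^{-3}$, at most $\sqrt{|\Lambda|}$ vertices have a smaller value. Call a cube *low* if it has such a vertex.
2. Descend from $v_0$ for $\lceil88t\rceil$ steps. Unless the descent stops, it reaches $x_1$ with $G(x_1)\le\hat G(v_0)-10t$. By (9), every cube containing $x_1$ is low.
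3. Explore the connected cluster of low cubes containing $x_1$, where cubes are adjacent if they touch. This costs $O(\sqrt{|\Lambda|})$ evaluations. By (9), the best vertex $v_1$ of the cluster satisfies $G(v_1)\le\hat G(v_0)-5t$.
4. Descend from $v_1$ until the procedure stops.

All descent points and all vertices better than $v_0$ satisfy $G\le2t$. They have norm at most $3T+1$, so every vertex needed above lies in $\Lambda$.

By (9), every cube met in step 4 is low. The path therefore stays in the explored cluster. Applying (9) again shows that $G\ge\hat G(v_1)-4t\ge G(v_1)-5t$ along the path, so it stops after at most $40t$ steps.

In total, we use $O((T/\sqrt t)^{3/2})$ values and $O(t)$ gradients. With exact queries, take $t=T^{6/7}$.

With noisy gradients, estimate $F(v)-F(0)$ by a Riemann sum of $k$ noisy directional derivatives along $[0,v]$. The bias is $O(T^2/k)$ and the variance is $O(T^3/k)$. Thus $k=O(T^3/t^2)$ gives error at most $t$ with probability at least $3/4$. Similarly, a gradient with error at most $1$ costs $O(T)$ queries.

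Take coordinatewise medians of $O(\log T)$ repetitions, and regard the values on $\Lambda$ as drawn in advance. By a union bound, all estimates are then accurate with probability at least $0.9$. The total cost is
$$\tilde O\big((T/\sqrt t)^{3/2}\,T^3/t^2+tT\big),$$
which is $\tilde O(T^{29/15})$ for $t=T^{14/15}$. ∎

**Discussion.** The smallest dimension in which gradient descent is optimal among randomized algorithms lies between $4$ and $9$. For SGD, it lies between $4$ and $17$. We do not determine these thresholds. The constants in our lower bounds are independent of the problem parameters but very small, because $T_*$ is large.

Two aspects of the model matter. First, the maze has length of order $\Delta/\epsilon$ after rescaling, so there is no conflict with the faster algorithms on the unit cube [5, 19]. Second, the stochastic oracle of [3] also returns the exact value $F(x)$. Ours cannot do so: in fixed dimension, finite differences would then recover the gradient and reduce the problem to the exact case.

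## 6 Conclusion

We have shown that the standard rates for finding stationary points on $\mathbb R^d$ are already optimal in fixed dimension. One family of smooth functions gives tight bounds for exact derivatives, noisy gradients, noisy values and reusable samples. Open directions include finding the exact critical dimensions, determining the optimal exponents below them, and obtaining tight bounds on bounded domains.

## References

[1] S. Aaronson. Lower bounds for local search by quantum arguments. *SIAM J. Comput.*, 2006.

[2] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Ann. Probab.*, 1983.

[3] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023. arXiv:1912.02365.

[4] E. G. Birgin, J. L. Gardenghi, J. M. Martínez, S. A. Santos, Ph. L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. *Math. Program.*, 2017.

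[5] S. Bubeck, D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

[6] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[7] C. Cartis, N. I. M. Gould, Ph. L. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.*, 2010.

[8] S. Chewi, S. Bubeck, A. Salim. On the complexity of finding stationary points of smooth functions in one dimension. *ALT*, 2023.

[9] A. Cutkosky, H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

[10] Y. Drori, O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

[11] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

[12] C. Fang, Z. Lin, T. Zhang. Sharp analysis for nonconvex SGD escaping from saddle points. *COLT*, 2019.

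[13] S. Ghadimi, G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.*, 2013.

[14] M. D. Hirsch, C. H. Papadimitriou, S. A. Vavasis. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity*, 1989.

[15] A. Hollender, M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

[16] Implicit variance reduction via algorithmic stability: Minibatch-prox for nonconvex stochastic optimization. arXiv:2612.46078.

[17] E. Mauduit, E. Berthier, A. Simonetto. No-regret Gaussian process optimization of time-varying functions. arXiv:2512.00517, 2025.

[18] Y. Nesterov, B. T. Polyak. Cubic regularization of Newton method and its global performance. *Math. Program.*, 2006.

[19] S. A. Vavasis. Black-box complexity of local minimization. *SIAM J. Optim.*, 1993.

[20] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Joint lower bounds for zeroth-order nonconvex optimization on Euclidean balls. arXiv:2610.00275, 2026.

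[21] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*, 2018.
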